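# ATR⁺⁺ with Positional Markers: Five Layers Suffice for Small Causal Transformers, and Four Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

ATR⁺⁺ asks for the type of the $k$-th ancestor of a marked token in the tree induced by a headed context-free grammar. The known Transformer construction uses $k+1$ layers and width at least linear in the length bound $N$. We show that depth need not grow with $k$. A causal Transformer with $O(\log^2 N)$ constant-dimensional heads, logarithmic precision and position-aware token-wise maps answers every ancestor query exactly. It has five layers when occurrences are named by their positions, and six when their names are arbitrary.

We also prove a matching unconditional lower bound for finite-precision attention. Fix $k\le N^{1/3}$ and a grammar that generates all projective trees. A four-layer model of width $w$ and precision $p\ge\log_2N$ that is correct on every instance must satisfy $wp^2=\Omega(k^{1/14})$. So for superpolylogarithmic $k$ in this range, positional markers and polylogarithmic size, the optimal worst-case depth is exactly five. For head-final trees in the same regime it is exactly three.

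## 1 Introduction

There are two ways to reach a distant ancestor: by *following* pointers and by *counting* them. Following works on any pointer map, but its depth grows with the number of hops. Counting needs an order that reveals which nodes lie on the path. We show that a context-free document supplies such an order, and we determine how many causal attention layers are needed to use it.

The upper-bound theorem for ATR⁺⁺ [1, Theorem 1] follows one pointer per layer. With $M$ terminal types and $B\ge N$ occurrence keys, it uses $k+1$ layers and width $\tilde O(M+B)$. The standard way to accelerate such a computation is pointer doubling, which solves the related $k$-hop induction task in $\lfloor\log_2k\rfloor+2$ layers [3].

Neither method uses the grammar. Head propagation makes the tree *projective*: every subtree occupies an interval of positions. This is not easy to exploit under a causal mask. The input has no brackets, a parent may lie on either side of its child, and the depth of a token can depend on text that it cannot see. Our results are as follows.

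1. **Constant depth (Theorem 1).** One Transformer of width $O(\log^2N)$ and precision $O(\log(NMB))$ handles all projective trees, all lengths up to $N$ and all $k$. It uses five layers with positional markers and six with arbitrary markers.
2. **A matching lower bound (Theorem 2).** For each fixed $k\le N^{1/3}$, four layers with zero error on all projective trees require $wp^2=\Omega(k^{1/14})$. This holds with positional markers and two terminal types.
3. **Head direction matters (Theorem 3).** With positional markers and every parent to the right of its child, three layers suffice. For $k\le N^{1/3}$, two layers with zero error require $wp^2=\Omega(k)$.

The construction in [1] needs only one head, no positions and no MLP. Ours uses several heads, positions and token-wise computation. In exchange, it removes the dependence of depth on $k$ and reduces the width exponentially.

## 2 Related Work

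**Tree retrieval.** Arora et al. [2] introduced Associative Treecall, with head-final productions and parent queries. ATR⁺⁺ [1] adds occurrence markers, general heads and $k$-hop queries.

**Depth and composition.** Sanford, Hsu and Telgarsky [3] give the doubling construction. They also prove an $\Omega(\log k)$ depth bound for polynomially large $k$, conditional on a conjecture about massively parallel computation. Their pointers may cross, so that bound does not apply here.

Chen, Peng and Wu [4] prove unconditional multi-layer lower bounds for a composition task whose query supplies further arguments to the composed functions. Theirs is the closest lower-bound work. We borrow its view of a decoder as a protocol among blocks of decreasing size, and its method of fixing transcripts by pigeonhole. The one-layer form of this view appears in [5]. Their hard instances cannot simply be transferred, since they exist for every constant depth and our task becomes easy at depth five.

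**Hierarchical inputs.** Yao et al. [6] process bounded-depth Dyck languages by counting brackets and matching equal depths. Our construction also counts and then matches, but it must first recover the relevant counts from parent pointers.

**Classical tools.** The upper bound uses dyadic range decomposition, the interval-tree classification of Edelsbrunner and McCreight, and delayed dyadic blocks as in online multiplication [7]. Counting against a start token follows [8]. The lower bound uses the Frankl–Rödl theorem [9] and a grid count modeled on simultaneous-message bounds for addressing [10].

## 3 Task Family and Model

**The induced tree.** Nodes are the positions $1,\dots,n$, where $n\le N$. Each production designates a head child, and the head terminals of its other children point to the head terminal of that child. We write $\mathrm{par}(u)$ for the parent of $u$ and set $\mathrm{par}(\text{root})=\infty$, represented by $N+1$. A node is *forward* if $\mathrm{par}(u)>u$, and *backward* otherwise.

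The subtree $T(u)$, which includes $u$, is the yield of the largest constituent headed by $u$. It is therefore an interval, and we call its left end $\ell(u)$. Conversely, the grammar $S\to\underline S\,S\mid S\,\underline S\mid a$, with heads underlined and $a$ ranging over types, generates every projective tree: attach the child subtrees of each node from the nearest outward. This correspondence is classical [11]. We use two elementary facts.

- **(P1)** If $t$ is a proper descendant of $x$, then $T(t)$ lies on one side of $x$, and $\mathrm{par}(t)$ equals $x$ or lies on that side. Indeed, the subtree of a proper descendant is an interval avoiding $x$.
- **(P2)** If $s\notin T(x)$, then $\mathrm{par}(s)\notin T(x)$.

**Instance format.** The input consists of BOS at position $0$, the document, EOS and one query token. As in [1, Section 5], a document token contains its own key, its parent's key and its type. The root has a reserved parent key.

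With *positional markers*, the key of $u$ is $u$ and $B=N$. With *arbitrary markers*, keys are distinct elements of $[B]$. The query contains the key of a node $v$ and an integer $0\le k\le N$. The answer is the type of $\mathrm{anc}_k(v)$, or NULL if that ancestor does not exist.

**Transformer model.** As in [3], the token-wise maps are arbitrary and may depend on position. They produce the embedding, the queries, keys and values, the state update and the output. The *width* $w$ bounds both the state dimension and the sum of the head dimensions. Coordinates are multiples of $2^{-p}$ of magnitude at most $2^p$, where the *precision* satisfies $p\ge\log_2N\ge2$.

Both our bounds use the following finite-precision softmax. Given inner-product scores $s_{ij}$ for $j\le i$, let $\mu_i=\lceil\max_js_{ij}\rceil$. The weights $\exp(s_{ij}-\mu_i)$ are rounded down to multiples of $2^{-p}$. The weighted average of the values is then computed and rounded to precision $p$.

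## 4 Upper-Bound Construction: Counting Ancestors in Five Layers

**Theorem 1.** *For all $N,M,B$ there is a causal Transformer of width $O(\log^2N)$ and precision $O(\log(NMB))$ that is correct on every projective instance of length at most $N$, for every $k$. It has five layers for positional markers and six for arbitrary markers.*

**Range queries via attention.** In a *table*, each position other than BOS may post one record consisting of a tag, a coordinate and a value. Coordinates are nonnegative integers of size $N^{O(1)}$. Tags and values are integers of magnitude $(NMB)^{O(1)}$. A *range query* at position $i$ specifies a tag and an interval of coordinates. It asks for the sum, minimum or maximum of the matching values posted at positions at most $i$.

**Lemma 1.** *One layer with $O(\log N)$ constant-dimensional heads and precision $O(\log(NMB))$ answers one range query at every position. A minimum or maximum query also detects an empty match.*

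*Proof.* Split the interval into dyadic intervals, at most two of each length, and assign two heads to each length. In such a head, position $j$ encodes its tag and the dyadic interval containing its coordinate as a positive integer $a_j$. The receiver encodes the desired pair as $a$. Absent records use $a_j=0$, and unused heads use $a=-1$. BOS has the zero key and hence score $0$.

For a sum of values $y_j$, use the score $-p(a-a_j)^2$, an inner product in dimension three. Since $e^{-p}<2^{-p}$, exactly BOS and the matches get nonzero weight. Give records the value vector $(y_j,0)$ and BOS the vector $(0,1)$. The ratio of the two output coordinates rounds to the sum when $p$ is a sufficiently large multiple of $\log(NMB)$.

For a maximum, shift the values into $[1,Y]$ and use the score $p\,(y_j-(Y+1)(a-a_j)^2)$. Matches score positively and other records negatively. The head therefore selects the largest matching value, or BOS if there is no match. Minima are symmetric. The token-wise update combines the heads. ∎

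An extremal query can return further fields by packing them into the low digits of the value.

**Decomposing the path.** Let $\mathrm{run}(u)$ be the path $u,\mathrm{par}(u),\dots$ up to and including its first forward node. Put $\omega(u)=|\mathrm{run}(u)|$.

**Lemma 2.** *On the path from $v$ to the root, backward steps land left of $v$ and forward steps land right of $v$. If $u_0<u_1<\cdots$ are the nodes with $\ell(u)\le v\le u$, the path is the concatenation of $\mathrm{run}(u_0),\mathrm{run}(u_1),\dots$.*

*Proof.* A step from $x$ leaves the interval $T(x)$, which contains all earlier nodes of the path. So it lands to the left of all of them or to the right of all of them. The $u_i$ are the path nodes at positions at least $v$. These are exactly $v$ and the endpoints of the forward steps, in order. ∎

**Recovering left ends and runs.** Define
$$P(t)=\{s\le t:\mathrm{par}(s)>t\},\qquad H(t)=|P(t)|,\qquad H(0)=0.$$

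**Lemma 3.** *Let $H^*=H(u)-\mathbf 1[u\text{ is forward}]$. Then $\ell(u)=\max\{t\in[1,u]:H(t-1)\le H^*\}$.*

*Proof.* The set $P^*=\{s<u:\mathrm{par}(s)>u\}$ has size $H^*$. By (P1) it lies left of $\ell(u)$, and by (P2) it equals $P(\ell(u)-1)$.

If $\ell(u)<t\le u$, then $P(t-1)\supseteq P^*$. The path from $t-1$ to $u$ must cross the gap after $t-1$, so $P(t-1)$ also contains a node of $T(u)$. Hence $H(t-1)>H^*$. ∎

Let $\beta(t)$ be the minimum of $t$, $\mathrm{par}(t)$, and the numbers $s-1$ for children $s<t$ of $t$. For $x\le u$, say that $x$ *survives to* $u$ if $x\le\beta(t)$ for all $t\in(x,u]$.

**Lemma 4.** *A node $x\le u$ belongs to $\mathrm{run}(u)$ if and only if it survives to $u$ and $H(x)=H(u)$. For $0\le o<\omega(u)$,*
$$\mathrm{anc}_o(u)=\max\{x\le u:\ H(x)=H(u),\ \omega(x)=\omega(u)-o\}.$$

*Proof.* If $x$ survives to $u$, no $s\le x$ has its parent in $(x,u]$. Thus $P(x)\subseteq P(u)$, and
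$$H(x)=H(u)\iff \mathrm{par}(t)\le u\text{ for all }t\in(x,u].\tag{1}$$

Suppose $x\in\mathrm{run}(u)$. Every $t\in(x,u]$ is a proper descendant of $x$, so (P1) gives survival. If such a $t$ had $\mathrm{par}(t)>u$, the interval $T(\mathrm{par}(t))$ would contain $u$. Then $\mathrm{par}(t)$ would lie on the path from $u$ to $x$, all of whose nodes are at most $u$. This is impossible, so (1) gives $H(x)=H(u)$.

Conversely, survival and (1) place the parent of every $t\in(x,u]$ in $[x,u]$. The path from $u$ therefore reaches $x$ without going right of $u$. By Lemma 2 all its steps are backward, so $x\in\mathrm{run}(u)$.

Finally, $x=\mathrm{anc}_o(u)$ belongs to the displayed set. If $x<t\le u$ and $H(t)=H(u)$, the first part gives $x\in\mathrm{run}(t)$, whence $\omega(t)>\omega(x)$. So $x$ is the maximum. ∎

**Delayed records.** A position cannot see whether it survives, so later positions decide this on its behalf. Dyadic intervals of positions have the form $((j-1)2^h,j2^h]$. Call such an interval $J$ *ready at $u$* if $\max J+|J|-1\le u$.

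The maximal ready intervals partition $[1,u]$. If one has length $2^h$, its dyadic parent is not ready, so
$$u-3\cdot2^h+1<\max J\le u-2^h+1.$$
There are therefore at most two of each length. We now describe the layers for positional markers.

**Layer 1: heights and survival.** Each forward node $s$ posts $+1$ at coordinate $s$ and, in a second table, $-1$ at coordinate $\mathrm{par}(s)$. The sum over coordinates at most $t$ is $H(t)$.

In two more tables, each $s$ posts $\mathrm{par}(s)$ at coordinate $s$, and each forward $s$ posts $s-1$ at coordinate $\mathrm{par}(s)$. The minimum of $\beta$ on an interval is the minimum of these values and the interval's left end. Every record with coordinate $t$ is posted at a position at most $t$. So position $u$ can evaluate these quantities anywhere in $[1,u]$.

Position $u$ computes:

- $H(u)$ and $H(u-1)$;
- $\theta_J=\min\{\beta(t):\max J<t\le u\}$ for each maximal ready $J$, with $\min\emptyset=\infty$;
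- for each $h$ with $x=u-2^h+1\ge1$, the value $H(x)$ and whether $x$ survives to the right end of its dyadic interval of length $2^h$.

The right end in the last item is at most $u$. If $x$ survives to it, then in the next layer $u$ posts a record in table $h$ with tag $H(x)$, coordinate $x$ and value $1$.

**Layer 2: left ends and run lengths.** Each $t$ also posts the value $t$ at coordinate $H(t-1)$. One range query then gives $\ell(u)$, by Lemma 3.

A node $x$ of a maximal ready interval $J$ survives to $u$ exactly when it survives to $\max J$ and $x\le\theta_J$. Its record in table $\log_2|J|$ is held at position $x+|J|-1\le u$, and so is visible. Position $u$ counts the records of that table with tag $H(u)$ and coordinate in $J\cap[1,\theta_J]$. By Lemma 4, the sum over $J$ is $\omega(u)$.

**Layer 3: weighted ranks.** The *class* of $u$ is the smallest dyadic interval containing $[\ell(u),u]$. A singleton class has at most one member. In any other class, $\ell(u)$ lies in the left half and $u$ in the right half.

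If $u<u'$ share a class, then $u\in T(u')$, so $\ell(u')\le\ell(u)$. The nodes $u_i$ of Lemma 2 that lie in a given class therefore form a final segment of that class. Moreover, the intervals $[\ell(u_i),u_i]$ are nested and increasing. So their classes occur in order among $I_0\subset I_1\subset\cdots$, where $I_h$ is the dyadic interval of length $2^h$ containing $v$.

Each position $u$ computes
$$S(u)=\sum\{\omega(u'):u'\le u,\ u'\text{ has the same class as }u\}.$$
For every $h\le\lceil\log_2N\rceil$, the query computes the total $\omega$-weight $Z_h$ of class $I_h$, and the weight $W_h$ of its members with $\ell(u)\le v\le u$. Within the class, at least one of these two inequalities is automatic, depending on which half contains $v$. Each $W_h$ is therefore a range query on coordinate $\ell(u)$ or on coordinate $u$.

**Layer 4: selecting a run.** If $k\ge\sum_hW_h$, the answer is NULL. Otherwise the query finds the $h$ with $W_{<h}\le k<W_{<h}+W_h$, where $W_{<h}=\sum_{j<h}W_j$, and sets
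$$z=Z_h-W_h+k-W_{<h}.$$
It retrieves the smallest $u$ of class $I_h$ with $S(u)>z$, together with $S(u)$, $\omega(u)$ and $H(u)$. By Lemma 2 and the final-segment property,
$$\mathrm{anc}_k(v)=\mathrm{anc}_o(u),\qquad o=z-S(u)+\omega(u)\in[0,\omega(u)).$$

**Layer 5: reading the type.** Each $x$ posts its position and type at coordinate $x$, with tag $(H(x),\omega(x))$. The query retrieves the largest $x\le u$ with tag $(H(u),\omega(u)-o)$. By Lemma 4, its type is the answer.

**Arbitrary markers.** Add one initial layer of tag matches. Node $t$ learns whether its parent occurs earlier and, if so, where. It also learns the number $c(t)$ of its earlier children and the position of the first. It then knows $\beta(t)$ and
$$H(t)-H(t-1)=\mathbf 1[t\text{ is forward}]-c(t).$$
Posting these at coordinate $t$ replaces the four tables of Layer 1. In the same initial layer, the query finds the position of $v$. The rest is unchanged.

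**Size.** Each position makes $O(\log N)$ range queries per layer and retains $O(\log N)$ integers. Lemma 1 gives the stated width and precision, which proves Theorem 1. ∎

All the token-wise maps above are elementary arithmetic, computable by circuits of size $\mathrm{polylog}(NMB)$.

## 5 Lower Bound for Four-Layer Models

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le N^{1/3}$. Suppose a causal Transformer with at most four layers is correct on all projective instances with hop count $k$, length at most $N$, positional markers and types in $\{0,1\}$. Then $wp^2\ge c\,k^{1/14}$.*

In our instances, the length of an inner part of the path encodes an inner product. The inner product selects a pointer, and the pointer selects a row of a large table. We show that the first layer misses one factor of the inner product, and the second misses its value. Two further layers could then succeed only by compressing the table.

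**Short summaries.** A *layer-$j$ state* is a state after layer $j$.

**Lemma 5.** *There is $b=O(wp^2)$ such that states have $b$ bits and the following holds. For each layer $j$, position $i$ and set $E$ of positions, there is a $b$-bit* layer-$j$ summary from $E$ to $i$. *It is a function of the layer-$(j-1)$ states at $i$ and in $E\cap[0,i]$. For any partition of the positions, the previous state at $i$ and the summaries from the parts determine the layer-$j$ state at $i$.*

*Proof.* For each head, record the ceiling $\mu_E$ of the largest visible score in $E$, or record that there is none. For each $\mu\in\{\mu_E,\dots,\mu_E+p\}$, record the contribution of $E$ to the numerator and denominator under the assumption $\mu_i=\mu$. For larger $\mu_i$, all weights in $E$ round to zero. Each recorded sum has $O(p)$ bits per coordinate, and $\mu_i$ is the largest $\mu_E$ over the parts. ∎

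This is the only property of the architecture that we use. We may increase $b$ by padding, and we may assume exactly four layers. We also need the following theorem, in which subsets of $[m]$ are identified with binary vectors.

**Frankl–Rödl theorem [9].** *There is $\varepsilon\in(0,1)$ such that, for all sufficiently large $m$ and every integer $j$ with $m/8<j<3m/8$, a family of subsets of $[m]$ in which no two members intersect in exactly $j$ elements has size at most $(2-\varepsilon)^m$.*

**Parameters.** Fix a positive integer $C_1$ with $2^{-13/C_1}>1-\varepsilon/2$, and put $C_2=4(6C_1+7)+1$. For large $b$, define
$$\gamma=8b,\qquad \rho=16\gamma,\qquad \tau=3C_2b^3,\qquad q=\tau^2,\qquad \kappa=C_2\tau b^2,$$
$$m=C_1\gamma qb,\qquad \Lambda=4\kappa\rho+3,\qquad k_0=7m+\Lambda m/2+2.$$
Then $q>2b\kappa$, $q\le m/8$, $4\mid m$ and $k_0=\Theta(b^{14})$.

Bounded $k$ is covered by the choice of $c$. For large $k$, take the largest $b$ with $k_0+4\kappa\le k$, so that $b=\Theta(k^{1/14})$. It suffices to rule out a correct model with $b$-bit states and summaries.

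**The hard family.** An instance has five variables:
$$A\in\{0,1\}^{q\times\rho\times\kappa},\qquad F,x\in V\times V,\qquad g\in\{0,\dots,\rho-1\}^q,\qquad 0\le e<\kappa.$$
Here $V\subset\{0,1\}^m$ is the set of vectors of weight $m/2$. Indices of $A$ and $g$ start at zero.

A *segment* is a tree laid out in preorder, with an *entry* on the path from its last node to its root. With $R=2m+2q$, the document is
$$\Gamma_R\cdots\Gamma_2\,\Gamma_1\ \ C\ \ y_1y_2\cdots y_R.$$
Each $\Gamma_i$ is a segment, and $C$ is a chain of $k$ nodes, each pointing to the next position. The node $y_i$ points to the entry of $\Gamma_i$. For $i<R$, the root of $\Gamma_i$ points to $y_{i+1}$. The root of $\Gamma_R$ is the root of the document.

This tree is projective. Subtrees in $C$ are prefixes of $C$. The subtree of $y_i$ extends from just after $\Gamma_i$ to $y_i$. For a node of $\Gamma_i$ on the path from the entry, the subtree extends from that node to $y_i$. Every other node of $\Gamma_i$ keeps its preorder interval.

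Segments are built from *gadgets*. A gadget consists of a root $r$, a sequence of cells and a last node $s$. Cell $j$ starts with a node $c_j$ and ends with a *switch* $\sigma_j$, controlled by a bit $\alpha_j$. One index $j^*$ is selected. The nodes $c_j$ with $j\le j^*$ point to $r$. The other $c_j$, and $s$, point to $\sigma_{j^*}$. There are two kinds of gadget.

- A *length gadget* has $D$ cells. Between $c_j$ and $\sigma_j$ lie $\Lambda$ nodes, each pointing to the preceding position. The switch points to $c_j$ if $\alpha_j=0$, and to the preceding position otherwise. The distance from $s$ to $r$ is $3+\Lambda\alpha_{j^*}$.
- A *type gadget* has $D'$ cells of two nodes each. The switch points to $c_j$ and has type $\alpha_j$. The path through the gadget is $s,\sigma_{j^*},c_{j^*},r$.

Both layouts are preorders, and all unspecified types are $0$. The switch tokens do not depend on $j^*$. For each gadget we will fix $j^*$ and two settings $\alpha^0,\alpha^1$ with $\alpha^0_{j^*}=0$ and $\alpha^1_{j^*}=1$. The gadget *stores* a bit by using the corresponding setting.

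For $i\le2m$, the segment $\Gamma_i$ is a length gadget storing $F_i$. Its entry is $s$ if $x_i=1$ and $r$ otherwise. The distance from $y_1$ to $y_{2m+1}$ is therefore
$$\sum_{i\le 2m}\bigl(2+x_i(3+\Lambda F_i)\bigr)=7m+\Lambda\langle x,F\rangle.$$

For $0\le i<q$, the segment $\Gamma_{2m+2i+1}$ consists of $\rho\kappa$ type gadgets, numbered from zero from right to left. Each gadget root except the leftmost points to the preceding position. Gadget $a\kappa+e$ stores $A[i,a,e]$, and the entry is the last node of gadget $g_i\kappa$.

The segment $\Gamma_{2m+2i+2}$ is a backward chain of $4\kappa\rho$ nodes, entered at its $(4\kappa g_i+1)$-th node from the left. Counting their two $y$-nodes, this pair of segments contributes
$$2+4\kappa(\rho-g_i)+(4\kappa g_i+1)=\Lambda$$
nodes to the path, whatever the value of $g_i$.

So the selected switch carrying $A[i,g_i,e]$ is at distance $7m+\Lambda(\langle x,F\rangle+i)+2+4e$ from $y_1$. Query $e$ names the node of $C$ at distance $k-k_0-4e$ from $y_1$. It follows that
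$$\langle x,F\rangle=m/2-i,\quad 0\le i<q\quad\Longrightarrow\quad\text{the answer is }A[i,g_i,e].\tag{2}$$

The positions before the query form four consecutive blocks:

| Block | Positions | Tokens depend only on |
|---|---|---|
| $\mathcal B_A$ | BOS and $\Gamma_R,\dots,\Gamma_{2m+1}$ | $A$ |
| $\mathcal B_F$ | $\Gamma_{2m},\dots,\Gamma_1$ and $C$ | $F$ |
| $\mathcal B_x$ | $y_1,\dots,y_{2m}$ | $x$ |
| $\mathcal B_g$ | $y_{2m+1},\dots,y_R$ and EOS | $g$ |

By causality, no state depends on the variable of a later block, and only the query's state depends on $e$. We call the query and the positions of $\mathcal B_g$ *late*.

**Eliminating the first layer.**

**Lemma 6.** *The gadgets can be fixed so that the document has length $O(b^{36})$, the layer-1 states in $\mathcal B_F$ do not depend on $A$, and all layer-1 states after $\mathcal B_F$ depend on neither $A$ nor $F$.*

*Proof.* At most $Q=4m+2q\rho+1+\kappa=O(b^8)$ pairs (position, token) can occur after $\mathcal B_F$. Set $D=bQ+1$. Then $|\mathcal B_F|=O(mD\Lambda+k)=O(b^{23})$. Set $D'=b(Q+2|\mathcal B_F|)+1$. All positions are now fixed, and the length is $O(q\rho\kappa D')=O(b^{36})$.

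For a length gadget with setting $\alpha\in\{0,1\}^D$, list the layer-1 summaries from its set of switches to each of these possible receivers. The list has fewer than $D$ bits, so two distinct settings give the same list. Choose $j^*$ where they differ, and name them $\alpha^0,\alpha^1$ accordingly.

Each position of $\mathcal B_F$ now has at most two possible tokens. Repeat the argument for each type gadget, using all possible receivers after $\mathcal B_A$.

Finally, apply Lemma 5 with the relevant switch sets as parts and the remaining positions as one more part. Changing the stored bits in question changes none of the summaries. ∎

For large $k$ the length is $O(k^{18/7})\le k^3\le N$. The model must therefore be correct on the whole family.

**A grid that the second layer cannot resolve.**

**Lemma 7.** *For every $A$ there are a set $\mathcal G$ of $\gamma$ vectors $g$, and vectors $x^a,F^{a'}\in V\times V$ for $0\le a,a'<\tau$, such that:*

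1. *$\langle x^a,F^{a'}\rangle=m/2-a-\tau a'$;*
2. *there are at least $\gamma q/2$ distinct pairs $(i,g_i)$ with $g\in\mathcal G$;*
3. *for each $g\in\mathcal G$, the layer-2 states in $\mathcal B_g$ are the same for all $(x^a,F^{a'})$;*
4. *for each $(x^a,F^{a'},e)$, the layer-3 state of the query is the same for all $g\in\mathcal G$.*

*Proof.* Fix $A$.

*Step 1: colliding pointers.* For $u\in V\times V$, consider the diagonal inputs $x=F=u$. The *fingerprint* of $g$ lists, for every $e$, the query's layer-2 state and the layer-3 summary from $\mathcal B_g$ to the query. It has $2b\kappa<q$ bits. So some fingerprint class contains more than a $2^{-q}$ fraction of all $g$.

Choose $\gamma$ members of this class greedily. At each stage, the fraction of all vectors that repeat an already used pair $(i,g_i)$ in at least $q/2$ coordinates is at most $2^q(\gamma/\rho)^{q/2}=2^{-q}$. We can therefore always add at least $q/2$ new pairs. The resulting set $\mathcal G_u$ satisfies property 2.

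*Step 2: a large rectangle.* The *label* of $u$ consists of $\mathcal G_u$ and the following data from its diagonal inputs, for every $g\in\mathcal G_u$ and every $e$:

- the layer-1 and layer-2 states at the late positions;
- the layer-2 summaries from $\mathcal B_A\cup\mathcal B_F$ to the late positions.

For each $g$ there are $2q+1+\kappa\le4q$ receivers, and $\lceil\log_2\rho\rceil\le b$. A label thus has at most $13\gamma qb=13m/C_1$ bits. Let $\mathcal S$ be a largest label class and $\mathcal G$ its common set. Then $|\mathcal S|\ge|V|^2\,2^{-13m/C_1}$.

Take any $x,F\in\mathcal S$, $g\in\mathcal G$ and $e$. By Lemma 6, the layer-1 states after $\mathcal B_F$ agree with those on the diagonal input for $x$. In particular, the late layer-1 states are those of the label, so they also agree with the diagonal input for $F$.

The layer-2 summaries from $\mathcal B_A\cup\mathcal B_F$ to late positions therefore agree with the diagonal input for $F$. Since the labels coincide, they also agree with the diagonal input for $x$. So do the summaries from the remaining positions, whose layer-1 states agree with that input. By Lemma 5, the late layer-2 states are those of the label. This proves property 3 on all of $\mathcal S\times\mathcal S$.

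These states determine the fingerprint, which is consequently the same for all $g\in\mathcal G$. The states before $\mathcal B_g$ do not depend on $g$. Lemma 5 now gives property 4 on all of $\mathcal S\times\mathcal S$.

*Step 3: prescribed inner products.* Call $(u',u'')\in\mathcal S$ *good* if for every $0\le a<\tau$ there are $(z_a,u'')\in\mathcal S$ and $(u',z'_a)\in\mathcal S$ with
$$\langle z_a,u'\rangle=m/4-a,\qquad\langle u'',z'_a\rangle=m/4-\tau a.$$
All these values lie in $(m/8,m/4]$.

Fix $a$ and $u''$, and consider the vectors $u'$ with $(u',u'')\in\mathcal S$ for which $z_a$ does not exist. No two of them have inner product $m/4-a$. By the Frankl–Rödl theorem there are at most $(2-\varepsilon)^m$ of them. The second condition is symmetric.

Hence at most $2\tau|V|(2-\varepsilon)^m$ members of $\mathcal S$ are not good. Since $|V|\ge2^m/(m+1)$, the choice of $C_1$ makes this less than $|\mathcal S|$ for large $b$. Take a good member and set $x^a=(z_a,u'')$ and $F^{a'}=(u',z'_{a'})$. This gives property 1. ∎

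**Compressing the table.** We encode $A$ for a decoder that knows the model and the gadgets, neither of which depends on $A$. Apply Lemma 7 and write down the following.

| | Data | Bits, at most |
|---|---|---|
| (i) | $\mathcal G$ and all $x^a,F^{a'}$ | $\gamma qb+4\tau m$ |
| (ii) | Layer-2 states in $\mathcal B_g$, for each $g\in\mathcal G$ | $3\gamma qb$ |
| (iii) | Layer-2 summaries from $\mathcal B_A$ to $\mathcal B_x$, for each $a$ | $2\tau mb$ |
| (iv) | Layer-3 summaries from $\mathcal B_A\cup\mathcal B_F$ to $\mathcal B_g$, for each $(a',g)$ | $3\tau\gamma qb$ |
| (v) | The query's layer-3 state and its layer-4 summary from $\mathcal B_A\cup\mathcal B_F\cup\mathcal B_x$, for each $(a,a',e)$ | $2q\kappa b$ |

For fixed $A$, each item depends only on the indices shown. This follows from causality together with Lemma 6 for (iii), property 3 for (ii) and (iv), and property 4 for (v). Items (i)–(iv) total at most
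$$(6C_1+7)\,\tau\gamma qb^2<\gamma q\kappa/4$$
bits, and item (v) has $\gamma q\kappa/4$ bits.

For each $(a,a',g,e)$ with $g\in\mathcal G$, the decoder proceeds as follows.

1. It computes the layer-1 states in $\mathcal B_F$ and $\mathcal B_x$. By Lemma 6, this needs only $F^{a'}$ and $x^a$.
2. From these and (iii), it computes the layer-2 states in $\mathcal B_x$.
3. From these, (ii) and (iv), it computes the layer-3 states in $\mathcal B_g$.
4. From these and (v), it computes the query's layer-4 state, and hence the output.

By (2) and property 1, the output is $A[i,g_i,e]$ with $i=a+\tau a'$. This index ranges over all of $0,\dots,q-1$. By property 2, the decoder learns at least $\gamma q\kappa/2$ distinct entries of $A$, at addresses determined by $\mathcal G$. It has read fewer than $\gamma q\kappa/2$ bits.

Append all entries of $A$ except those at the first $\gamma q\kappa/2$ of these addresses. The result is an injective fixed-length encoding of $\{0,1\}^{q\rho\kappa}$ with fewer than $q\rho\kappa$ bits. This contradiction proves Theorem 2. ∎

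## 6 Matching Bounds for Head-Final Trees

A tree is *head-final* if all its nodes are forward, as in the original ATR task [2].

**Theorem 3.** *On head-final projective trees with positional markers, three layers of the size in Theorem 1 suffice for all $k$. For each $1\le k\le N^{1/3}$, a model with at most two layers that is correct on all such instances with hop count $k$, length at most $N$ and types in $\{0,1\}$ satisfies $wp^2=\Omega(k)$.*

*Proof of the upper bound.* Here $\omega\equiv1$. A node $x\le u$ lies in $T(u)$ exactly when $\mathrm{par}(s)\le u$ for all $s\in[x,u)$. Necessity is (P1), and sufficiency holds because the path from $x$ moves right without passing $u$.

In the first layer, $u$ applies this test to the node just before each dyadic interval containing $u$, when that node exists. This determines its class. At the same time the query computes a threshold $\theta_h$ for each $h$. If $v$ lies in the left half of $I_h$, then $\theta_h$ is the largest parent of a node from $v$ to the end of that half. Otherwise, and for $h=0$, it is $v$.

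By the same test, a node $u$ of class $I_h$ satisfies $\ell(u)\le v\le u$ exactly when $u\ge\theta_h$. Layers 3 and 4 of Section 4 can now run as the second and third layers. Since $o=0$, the last of them can return the type directly.

*Proof of the lower bound.* Suppose states and summaries have $b$ bits, and put $q=2b+1$. The document consists of a chain of $k$ nodes, then $q$ mirror-image length gadgets with $\Lambda=1$ storing $F\in\{0,1\}^q$, then a chain of $q$ nodes with types $g_0,\dots,g_{q-1}$. The last node is the root. Every other chain node, and every gadget root, points to the next position. The layout is a postorder, so the tree is projective and head-final.

Let $v$ lie $k-5q$ steps before the first gadget. Crossing gadget $i$ takes $4+F_i$ steps. So when $F$ has Hamming weight $|F|\ge1$, the answer is $g_{q-|F|}$.

As in Lemma 6, $O(b^2)$ cells per gadget make all layer-1 states after the gadgets independent of $F$. The query's layer-1 state and its layer-2 summary from the final chain and EOS then form a $2b$-bit function of $g$ alone. Two distinct vectors $g,g'$ have the same value. Choose $z$ with $g_z\ne g'_z$, and choose $F$ with $|F|=q-z$. The states before the final chain agree on these two inputs, so their outputs agree by Lemma 5. Their answers differ.

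The construction needs $k>5q$ and has length $k+O(b^3)$. For large $k\le N^{1/3}$, it fits with $b=\lfloor c'k\rfloor$ for a small absolute constant $c'$. ∎

## 7 Discussion

Suppose $M$ and $B$ are polynomial in $N$, there are at least two types besides NULL, and $k\le N^{1/3}$ grows faster than every power of $\log N$. The theorems then give the following least depths for zero error at polylogarithmic width and precision.

| Trees | Markers | Least depth |
|---|---|---|
| Head-final projective | Positional | 3 |
| All projective | Positional | 5 |
| All projective | Arbitrary | 5 or 6 |

The lower bound in the last row holds because positional keys are a special case of arbitrary keys. We leave that one-layer gap open.

The separation from streaming models in [1] also becomes sharper. On a chain of $N$ nodes, the $k$-hop queries reveal $N-k$ freely chosen types. By the standard indexing argument, an exact one-pass model needs at least $N-k$ bits of state. Theorem 1 uses polylogarithmic width, whereas the earlier construction itself had at least linear width.

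Theorem 1 bears on mechanistic evaluation as well. An exact ATR⁺⁺ solver need not have any layer that corresponds to an individual hop. A signature that expects hop-aligned layers therefore describes one solution, and its absence is not evidence of a faulty heuristic.

Our lower bounds concern worst-case correctness under the arithmetic of Section 3. They extend to any architecture with the summaries of Lemma 5, with $b$ in place of $wp^2$. They do not bound the average error under a particular PCFG, and restricted grammars may need fewer layers. We have not optimized the exponent $1/14$, and we make no claim about which construction training finds.

## 8 Conclusion

Projectivity lets a causal Transformer replace pointer chasing with a fixed number of rounds of counting and selection. This reduces the cost of ATR⁺⁺ from $k+1$ layers at linear width to at most six layers at width $O(\log^2N)$. With positional markers five layers suffice. For exact retrieval on all projective trees with superpolylogarithmic $k\le N^{1/3}$, no model of polylogarithmic size can use fewer.
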